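# A Short Proof of Decidability of Termination for Polynomial Programs with Equality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit multi-path polynomial programs (MPPs) whose loop condition is a polynomial equality. Li, Zhan, Chen, Lu, Wu and Katoen showed that the set of non-terminating inputs (NTI) of such a program is computable. To bound the computation, they determined the maximal length of an ascending chain of nonzero polynomial ideals under a nondecreasing degree bound. We prove both results using only polynomial division and linear algebra. Their appeal to Macaulay's theorem is replaced by a short induction, which treats the exponents of a given degree as points of a hyperplane. The proofs hold over every field, and the algorithm is effective whenever arithmetic and zero testing on the coefficients are. We also correct their bound on the number of iterations: it is stated independently of the number of paths, and an example shows that no such bound exists.

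## 1. Introduction

Termination is undecidable for loops with polynomial assignments and polynomial inequalities as guards [5]. Liu et al. [13] asked what happens when the guard is an equality. Li et al. [12] answered that termination on a given input is then decidable. The inputs that allow more than $n$ iterations form an algebraic set $D_n$, the chain $D_0\supseteq D_1\supseteq\cdots$ reaches the NTI after an explicitly bounded number of steps, and equations for the NTI can be computed.

Most of the work lies in the bound, which concerns a problem of Seidenberg [19]. How long can a strictly ascending chain of nonzero ideals in $d$ variables be, if its $i$-th member is generated in degree at most $f(i)$? Call the answer $L(d,f)$. In [12] it is found by passing to monomial ideals, homogenizing with an extra variable, comparing Hilbert functions through binomial representations and Macaulay's theorem, and dehomogenizing the extremal chain. The algorithms for the NTI call, in addition, either a decision procedure for the field or Buchberger's algorithm.

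This article gives a proof that needs none of these tools. Its contributions are the following.

- We derive the exact recursion of [12] for $L(d,f)$, for every nondecreasing $f$ and every field (Theorem 4.6). The proof rests on two short lemmas, proved in full, and uses no binomial representations, compression or generic coordinates.
- We compute the NTI by repeated division (Theorem 6.1). The leading exponents of the computed polynomials are themselves a sequence to which the length bound applies. One argument therefore gives the algorithm, the stabilization of the $D_n$ and the bound.
- We correct that bound. For a guard of degree $a$ and $l$ assignments of degree at most $b\ge1$, it is stated in [12, §6] with $f(i)=ab^{i-1}$. That statement is false (Example 6.3). We prove it with $f(i)=a(lb)^{i-1}$, which is the same function when $l=1$.

### 1.1. Related work

Iterating preconditions until a chain of ideals stabilizes is a standard method, used for instance by Müller-Olm and Seidl [16] and Benedikt et al. [4]. Novikov and Yakovenko [17] studied the lengths of such chains. For single-path loops, Bayarmagnai et al. [3] give a short proof of computability by radical membership tests, and refer to the literature for a bound. Our algorithm is closest to the second algorithm of [12]: it forms the same products, but omits the Gröbner basis computation. Cachera et al. [6] earlier used remainders in place of Gröbner bases for invariant generation.

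Moreno Socías [15] reduced Seidenberg's problem to monomials and brought lexicographic sequences and Macaulay's theorem [14] to bear on it. That theorem also underlies the exact lengths in [12] and, for antichains, in León Sánchez and Ovchinnikov [11]. Aschenbrenner and Pong [2] work with Hilbert–Samuel polynomials. The elementary arguments of Figueira et al. [7] and Pastuszak [18] give bounds rather than the exact value. Our extremal sequence is that of [12], and our passage from ideals to exponents is the one in [18, Proposition 4.1].

Lemma 4.3 below is a form of Macaulay's theorem, so what we contribute there is the proof. Known short proofs use restriction to a generic hyperplane (Green [8]) or an inequality between binomial representations (Ábrego et al. [1]). Ours shares Green's plan of removing one variable, and borrows two further devices. Replacing monomials by falling factorials is familiar from Hartshorne's distractions [9]. Bounding a shadow by the rank of an inclusion matrix, and the analogue for sets of identity (4.1), appear in Keevash [10, §7]. We have not seen these devices combined into the induction used here.

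Section 2 runs the algorithm on an example, and Section 3 fixes notation. Section 4 determines $L(d,f)$. Section 5 defines the programs, and Section 6 proves the main theorem. Section 7 treats guarded commands, and Section 8 concludes.

## 2. An overview example

We borrow the following loop from [12]. The symbol $\parallel$ denotes nondeterministic choice.

$$\textbf{while }(x+y=0)\quad\{\,(x,y):=(y^2,\ 2x+y)\ \parallel\ (x,y):=(2x^2+y-1,\ x+2y+1)\,\}$$

Call the assignments $A_1$ and $A_2$. We collect polynomials that vanish on all non-terminating inputs.

1. The first is the guard $g_1=x+y$. Dividing by it amounts to substituting $-y$ for $x$.
2. Some successor of the input must satisfy the guard, so $(g_1\circ A_1)(g_1\circ A_2)$ vanishes too. Its remainder is $g_2=(y^2-y)(2y^2+2y)=2y^2(y^2-1)$.
3. Modulo $g_1$ we have $g_2\circ A_1\equiv g_2$ and $g_2\circ A_2\equiv2y(y+1)^2(y+2)$. All four products $(g_j\circ A_1)(g_k\circ A_2)$ now leave remainder zero on division by $g_1,g_2$.

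By the last step, every common zero of $g_1,g_2$ has a successor that is again a common zero. Hence the NTI is $\{(0,0),(1,-1),(-1,1)\}$.

## 3. Preliminaries

### 3.1. Exponents and down-sets

The *degree* of $\alpha\in\mathbb N^d$ is $|\alpha|=\alpha_1+\dots+\alpha_d$. We allow $d=0$, in which case there is one vector, written $0$. We write $\le$ for the componentwise order and $\preceq$ for the lexicographic order, in which the first differing coordinate decides. The latter is a well-order, and $\alpha\le\beta$ implies $\alpha\preceq\beta$.

A set $S\subseteq\mathbb N^d$, possibly empty, is a *down-set* if $\alpha\le\beta\in S$ implies $\alpha\in S$. Put

$$h_S(t)=\#\{\beta\in S:|\beta|=t\},\qquad H_S(t)=h_S(0)+\dots+h_S(t).$$

For the lexicographic segment $S=\{\beta:\beta\preceq\alpha\}$ we write $h_\alpha$ and $H_\alpha$.

### 3.2. Polynomials and division

Let $\mathbb K$ be a field and $\mathbb K[\mathbf x]=\mathbb K[x_1,\dots,x_d]$. A set $P$ of polynomials generates the ideal $\langle P\rangle$, and its common zeros in $\mathbb K^d$ form the *algebraic set* $Z(P)$. Algebraic sets are closed under intersections, finite unions and polynomial preimages.

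Order monomials first by degree and then lexicographically. The *leading exponent* $\operatorname{le}(p)$ of $p\ne0$ is the exponent of its largest monomial, so $|\operatorname{le}(p)|=\deg p$.

To *divide* $p$ by nonzero polynomials $g_1,\dots,g_m$, repeatedly take the largest term divisible by the leading monomial of some $g_j$, and cancel it with a multiple of the first such $g_j$. The cancelled monomials decrease, so the process ends. It leaves a *remainder* $r$ with $p-r\in\langle g_1,\dots,g_m\rangle$. If $r\neq0$, then

$$\deg r\le\deg p\qquad\text{and}\qquad\operatorname{le}(g_j)\not\le\operatorname{le}(r)\ \text{ for all }j.\tag{3.1}$$

**Lemma 3.1.** *Let $I\subseteq\mathbb K[\mathbf x]$ be an ideal, and let $T$ consist of the vectors that are not leading exponents of members of $I$. Then $T$ is a down-set, and $H_T(t)$ is the dimension of the space of polynomials of degree at most $t$ modulo $I$.*

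*Proof.* The first claim follows from $\operatorname{le}(\mathbf x^\gamma p)=\gamma+\operatorname{le}(p)$. By Gaussian elimination, a finite-dimensional space of polynomials has as many leading exponents as its dimension. Apply this to the members of $I$ of degree at most $t$. ∎

## 4. The maximal length of polynomial ascending chains

Throughout this section, $f\colon\{1,2,\dots\}\to\mathbb N$ is nondecreasing.

**Definition 4.1.** A chain of ideals $0\ne I_1\subsetneq\dots\subsetneq I_n$ of $\mathbb K[\mathbf x]$ is *$f$-bounded* if each $I_i$ is generated by polynomials of degree at most $f(i)$. The supremum of the lengths $n$ of these chains is $L(d,f)$. A sequence $\beta_1,\dots,\beta_n$ in $\mathbb N^d$ is *$f$-bad* if $|\beta_i|\le f(i)$ for all $i$, and $\beta_i\not\le\beta_j$ whenever $i<j$.

We proceed in three steps:

1. A down-set that falls behind a lexicographic segment never catches up.
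2. Consequently, the greedy lexicographic sequence is a longest $f$-bad sequence.
3. Division turns $f$-bounded chains into $f$-bad sequences.

### 4.1. Comparison with lexicographic segments

The first lemma removes one dimension. It concerns exponents only, so its use of $\mathbb Q$ places no restriction on $\mathbb K$.

**Lemma 4.2.** *Let $d\ge1$, let $S\subseteq\mathbb N^d$ be a down-set, and let $v\in\mathbb N$. There is a down-set $T\subseteq\mathbb N^{d-1}$ such that $H_T(r)\le h_S(r)$ for all $r\le v$, with equality for $r=v$.*

*Proof.* View $X=\{\gamma\in S:|\gamma|=v\}$ as a set of points in $\mathbb Q^d$. Let $V_r$ be the space of functions $X\to\mathbb Q$ given by polynomials of degree at most $r$. On $X$ we have $x_d=v-x_1-\dots-x_{d-1}$, so polynomials in the first $d-1$ variables suffice. Lemma 3.1, applied to the ideal of those that vanish on $X$, gives a down-set $T\subseteq\mathbb N^{d-1}$ with $H_T(r)=\dim V_r$ for all $r$.

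For $\beta\in\mathbb N^d$ put

$$p_\beta=\prod_{j=1}^d x_j(x_j-1)\cdots(x_j-\beta_j+1).$$

This is $\mathbf x^\beta$ plus terms of lower degree, so the $p_\beta$ with $|\beta|\le r$ span $V_r$. If $e_j$ is the $j$-th unit vector, then $p_{\beta+e_j}=(x_j-\beta_j)p_\beta$. Summing over $j$ gives

$$(v-|\beta|)\,p_\beta=\sum_{j=1}^dp_{\beta+e_j}\qquad\text{on }X.\tag{4.1}$$

Hence, for $r\le v$, the $p_\beta$ with $|\beta|=r$ already span $V_r$.

For $\gamma\in\mathbb N^d$, we have $p_\beta(\gamma)\neq0$ exactly when $\beta\le\gamma$. As $S$ is a down-set, $p_\beta$ vanishes on $X$ unless $\beta\in S$. Thus $\dim V_r\le h_S(r)$. Finally, for $\beta\in X$ the only point of $X$ at which $p_\beta$ is nonzero is $\beta$ itself. So $\dim V_v=\#X=h_S(v)$. ∎

**Lemma 4.3.** *Let $S\subseteq\mathbb N^d$ be a down-set and $\alpha\in\mathbb N^d$. If $H_S(t)<H_\alpha(t)$, then $H_S(u)<H_\alpha(u)$ for all $u\ge t$.*

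*Proof.* We use induction on $d$. For $d=0$ both functions are constant.

Let $d\ge1$, and let a prime denote deletion of the last coordinate. The map $\beta\mapsto\beta'$ is a bijection from the vectors of degree $v$ in $\mathbb N^d$ to those of degree at most $v$ in $\mathbb N^{d-1}$. Moreover, $\beta'\prec\alpha'$ implies $\beta\preceq\alpha$, which in turn implies $\beta'\preceq\alpha'$. Therefore

$$H_{\alpha'}(v)-1\le h_\alpha(v)\le H_{\alpha'}(v)\qquad\text{for all }v.\tag{4.2}$$

By hypothesis, $h_S(r)<h_\alpha(r)$ for some $r\le t$. Fix $v>t$ and take $T$ from Lemma 4.2. Then

$$H_T(r)\le h_S(r)<h_\alpha(r)\le H_{\alpha'}(r).$$

The induction hypothesis for $T$ and $\alpha'$, followed by (4.2), yields

$$h_S(v)=H_T(v)\le H_{\alpha'}(v)-1\le h_\alpha(v).$$

Add these inequalities for $t<v\le u$ to $H_S(t)<H_\alpha(t)$. ∎

### 4.2. The longest bad sequence

Define the *greedy sequence* of vectors $\mu_1,\mu_2,\dots\in\mathbb N^d$ as follows. Let $\mu_1$ be the lexicographically greatest vector of degree at most $f(1)$. If $\mu_i\ne0$, let $\mu_{i+1}$ be the lexicographically greatest $\mu\prec\mu_i$ of degree at most $f(i+1)$.

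The sequence descends in a well-order, so it ends with $\mu_M=0$ for some $M$. It is $f$-bad, because $\le$ implies $\preceq$. Since $|\mu_i|\le f(i+1)$, the choice of $\mu_{i+1}$ gives

$$H_{\mu_{i+1}}(f(i+1))=H_{\mu_i}(f(i+1))-1.\tag{4.3}$$

**Proposition 4.4.** *Every $f$-bad sequence in $\mathbb N^d$ has at most $M$ terms.*

*Proof.* Suppose that $\beta_1,\dots,\beta_{M+1}$ is $f$-bad. The sets

$$S_i=\{\gamma\in\mathbb N^d:\beta_j\not\le\gamma\text{ for all }j\le i\}$$

are decreasing down-sets, and $\beta_i\in S_{i-1}\setminus S_i$. We claim that

$$H_{S_i}(f(i))<H_{\mu_i}(f(i))\qquad(1\le i\le M).$$

For $i=1$, the right side counts all vectors of degree at most $f(1)$, while the left side misses $\beta_1$. Assume the claim for some $i<M$ and put $u=f(i+1)$. Then

$$H_{S_{i+1}}(u)<H_{S_i}(u)\le H_{\mu_i}(u)-1=H_{\mu_{i+1}}(u).$$

The three steps use the loss of $\beta_{i+1}$, Lemma 4.3 and (4.3), respectively.

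As $\mu_M=0$, the claim for $i=M$ reads $H_{S_M}(f(M))<1$. So the down-set $S_M$ does not contain $0$, and is empty. This contradicts $\beta_{M+1}\in S_M$. ∎

**Example 4.5.** For $d=2$ and $f(i)=i+1$, the greedy sequence is $(2,0),(1,2),(1,1),(1,0),(0,6),(0,5),\dots,(0,0)$. It has $11$ terms, as found in [12].

### 4.3. From sequences to ideals

**Theorem 4.6.** *For every field and every nondecreasing $f$, the number $L(d,f)$ is finite and equals the maximal length of an $f$-bad sequence in $\mathbb N^d$. We have $L(0,f)=1$. For $d\ge1$ we have $L(d,f)=n_{f(1)}$, where $n_0=1$ and, for $1\le t\le f(1)$,*

$$n_t=n_{t-1}+L(d-1,f_t),\qquad f_t(i)=f(n_{t-1}+i)-f(1)+t.$$

*Proof.* The ideals $\langle\mathbf x^{\mu_1},\dots,\mathbf x^{\mu_i}\rangle$ form an $f$-bounded chain of length $M$.

Conversely, take an $f$-bounded chain of length $n$ and put $I_0=0$. For $i=1,\dots,n$ in turn, choose a generator of $I_i$ outside $I_{i-1}$ of degree at most $f(i)$, and let $g_i$ be its remainder on division by $g_1,\dots,g_{i-1}$. Then $g_i\in I_i\setminus I_{i-1}$, so $g_i\ne0$. By (3.1), the leading exponents of the $g_i$ form an $f$-bad sequence. Proposition 4.4 gives $n\le M$, and hence $L(d,f)=M$.

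It remains to count the greedy sequence. For $d=0$ it has one term. For $d\ge1$ it starts with $(f(1),0,\dots,0)$. Put $c=f(1)-t$, and suppose that term number $n_{t-1}$ is $(c+1,0,\dots,0)$. The lexicographically smaller vectors are those with first coordinate at most $c$. So the next terms are $(c,\nu_1),(c,\nu_2),\dots$, where $\nu_1,\nu_2,\dots$ is the greedy sequence for $f_t$ in $\mathbb N^{d-1}$. Thus term number $n_t$ is $(c,0,\dots,0)$, which is $0$ when $t=f(1)$. ∎

In the notation of [12, §4], this is the formula $L(d,f)=\Omega(d+1,f,f(1))$.

### 4.4. Growth of $L(d,f)$

Define Ackermann's function by $\mathrm{Ack}_0(c)=c+1$ and $\mathrm{Ack}_{d+1}(c)=\mathrm{Ack}_d^{\,c+1}(1)$, where the exponent denotes iteration. The known Ackermannian growth of the length [15, 12] follows directly.

**Corollary 4.7.** *If $f(i)=c+i$ with $c\in\mathbb N$, then $L(d,f)=\mathrm{Ack}_{d+1}(c)-c-1$. In particular, this length is not primitive recursive in $(d,c)$.*

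*Proof.* For $d=0$ both sides equal $1$. For $d\ge1$ put $q_t=n_t+t$. Then $q_0=1$ and $f_t(i)=q_{t-1}+i$, so induction on $d$ gives $q_t=\mathrm{Ack}_d(q_{t-1})$. Hence $L(d,f)+c+1=q_{c+1}=\mathrm{Ack}_{d+1}(c)$. ∎

## 5. MPPs with equality guards

**Definition 5.1** ([13, 12]). An *MPP with equality guard* is a loop

$$\textbf{while }(G(\mathbf x)=0)\quad\{\,\mathbf x:=A_1(\mathbf x)\ \parallel\ \cdots\ \parallel\ \mathbf x:=A_l(\mathbf x)\,\},$$

where $G\in\mathbb K[\mathbf x]$, $l\ge1$, and each $A_i\colon\mathbb K^d\to\mathbb K^d$ is a polynomial map.

We assume $G\neq0$, since otherwise every input is non-terminating.

**Definition 5.2.** A *run* from $z_0$ is a finite or infinite sequence $z_0,z_1,\dots$ of points of $Z(G)$, each after the first being the image of its predecessor under some $A_i$. The set $D_n$ consists of the points $z_0$ that have a run $z_0,\dots,z_n$. The *NTI* $D$ consists of those that have an infinite run.

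These are the sets $D_n$ and $D$ of [12, §5]. By definition, $D\subseteq D_{n+1}\subseteq D_n$, and

$$D_0=Z(G),\qquad D_{n+1}=Z(G)\cap\bigcup_{i=1}^lA_i^{-1}(D_n).\tag{5.1}$$

## 6. Decidability of termination

### 6.1. Computing the NTI

**Algorithm 1 (NTI by division).**

*Input:* $G,A_1,\dots,A_l$. *Output:* polynomials $g_1,\dots,g_m$ whose common zeros form $D$.

1. Set $m=1$ and $g_1=G$.
2. Divide each of the products
$$(g_{j_1}\circ A_1)(g_{j_2}\circ A_2)\cdots(g_{j_l}\circ A_l),\qquad1\le j_1,\dots,j_l\le m,$$
by $g_1,\dots,g_m$.
3. If all remainders are zero, return $g_1,\dots,g_m$. Otherwise let $g_{m+1}$ be one nonzero remainder, increase $m$ by one, and go to step 2.

**Theorem 6.1 (Main theorem).** *Consider an MPP with equality guard over any field. Let $a=\deg G$, let $b\ge1$ bound the degrees of $A_1,\dots,A_l$, and put $f(i)=a(lb)^{i-1}$.*

1. *Algorithm 1 stops with $m\le L(d,f)$, and $D=Z(g_1,\dots,g_m)$.*
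2. *Every $D_n$ is algebraic, and for some $N<L(d,f)$,*
$$D_0\supsetneq D_1\supsetneq\dots\supsetneq D_N=D_{N+1}=\dots=D.$$

*Proof.* By (3.1) and induction, $\deg g_k\le f(k)$, and the leading exponents of the $g_k$ form an $f$-bad sequence. By Theorem 4.6, the algorithm stops with $m\le L(d,f)$.

Write $Z_k=Z(g_1,\dots,g_k)$. For every $z\in\mathbb K^d$,

$$\text{all products formed from }g_1,\dots,g_k\text{ vanish at }z\iff A_i(z)\in Z_k\text{ for some }i.\tag{6.1}$$

Indeed, if $A_i(z)\in Z_k$, then the $i$-th factor of every product vanishes at $z$. If there is no such $i$, then each of the $l$ factors can be chosen nonzero at $z$.

We show by induction that $D_{k-1}\subseteq Z_k$ for $1\le k\le m$. This is clear for $k=1$. Assume it for some $k<m$, and let $z\in D_k$. Both $z$ and some $A_i(z)$ lie in $D_{k-1}\subseteq Z_k$. By (6.1), the product that gave rise to $g_{k+1}$ vanishes at $z$. It differs from $g_{k+1}$ by a member of $\langle g_1,\dots,g_k\rangle$, so $z\in Z_{k+1}$.

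When the algorithm stops, all products lie in $\langle g_1,\dots,g_m\rangle$. By (6.1), every point of $Z_m$ has a successor in $Z_m$. Since $Z_m\subseteq Z(G)$, every such point has an infinite run. Altogether,

$$D\subseteq D_{m-1}\subseteq Z_m\subseteq D,$$

which proves the first assertion.

By (5.1), every $D_n$ is algebraic, and the chain is constant from the first index $N$ with $D_N=D_{N+1}$. Since $D_{m-1}=D\subseteq D_m$, we have $N\le m-1$ and $D_N=D$. ∎

**Corollary 6.2.** *Suppose that the coefficients of the MPP lie in a subfield with effective arithmetic and zero testing. Then equations for the NTI are computable, and termination is decidable for any given input with coordinates in that subfield.*

*Proof.* Algorithm 1 uses only these operations. Run it and evaluate its output at the input. ∎

*Remark.* As in [12], one can then treat sets of inputs. For $\mathbb K=\mathbb R$ and real algebraic coefficients, termination on a semi-algebraic set $V$ means $V\cap Z(g_1,\dots,g_m)=\emptyset$. This can be decided because the first-order theory of the reals is decidable [20]. Some such procedure is unavoidable for that question, since $D=Z(G)$ when the only assignment is the identity.

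### 6.2. Dependence on the number of paths

The bound on $N$ stated in [12, §6] involves only $d$, $a$ and $b$. The products in step 2 multiply degrees by a further factor $l$, and some dependence on $l$ is necessary.

**Example 6.3.** Over $\mathbb Q$, $\mathbb R$ or $\mathbb C$, take

$$G(x,y)=y,\qquad A_i(x,y)=(x+1,\ x-i)\quad(1\le i\le l).$$

Here $d=2$ and $a=b=1$. A point $(x,0)$ has a successor satisfying the guard exactly when $x\in\{1,\dots,l\}$, and that successor is $(x+1,0)$. Hence

$$D_n=\{1,\dots,l+1-n\}\times\{0\}\quad(1\le n\le l),\qquad D_{l+1}=\emptyset.$$

So $N=l+1$, which no function of $d,a,b$ can bound.

## 7. Extension to guarded commands

The proof also covers the compound guards and polynomial guarded commands of [12]. Give path $i$ its own finite set $P_i$ of polynomials of degree at most $a$, and allow it to be taken at $z$ when $z\in Z(P_i)$. Any guard built from equalities by conjunction and disjunction has this form after multiplying out. Let $D$ and $D_n$ be the sets of inputs that allow infinitely many steps and more than $n$ steps, respectively, and put $D_{-1}=\mathbb K^d$.

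Modify Algorithm 1 so that it starts from the empty list and uses the products $q_1\cdots q_l$ with

$$q_i\in P_i\cup\{g_1\circ A_i,\dots,g_m\circ A_i\}.$$

**Theorem 7.1.** *Both assertions of Theorem 6.1 hold for these programs and the modified algorithm, with $f(i)=la(lb)^{i-1}$.*

*Proof.* Again $\deg g_k\le f(k)$, so the algorithm stops with $m\le L(d,f)$. In place of (6.1), all products formed from $g_1,\dots,g_k$ vanish at $z$ exactly when $z\in Z(P_i)$ and $A_i(z)\in Z_k$ for some $i$. The same induction, started at $D_{-1}=Z_0=\mathbb K^d$, gives $D_{m-1}\subseteq Z_m$. The stopping condition gives $Z_m\subseteq D$. For the second assertion, use $D_{n+1}=\bigcup_i\bigl(Z(P_i)\cap A_i^{-1}(D_n)\bigr)$ in place of (5.1). ∎

## 8. Conclusions

Division suffices to compute the NTI of an MPP with equality guard over an effective coefficient field. The same operation reduces Seidenberg's problem to bad sequences, whose exact maximal length under a nondecreasing degree bound follows from identity (4.1) and an induction on the dimension. That length is optimal for chains of ideals. We do not claim that the chains arising from programs attain it, and it would be interesting to know how fast $N$ can grow with $l$ when $d$, $a$ and $b$ are fixed.

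## References

1. B. M. Ábrego, S. Fernández-Merchant and B. Llano, *An inequality for Macaulay functions*, J. Integer Seq. 14 (2011), Article 11.7.4.
2. M. Aschenbrenner and W. Y. Pong, *Orderings of monomial ideals*, Fund. Math. 181 (2004).
3. E. Bayarmagnai, F. Mohammadi and R. Prébet, *Algebraic and algorithmic methods for computing polynomial loop invariants*, arXiv:2412.14043.
4. M. Benedikt, T. Duff, A. Sharad and J. Worrell, *Polynomial automata: zeroness and applications*, LICS 2017.
5. A. R. Bradley, Z. Manna and H. B. Sipma, *Termination of polynomial programs*, VMCAI 2005.
6. D. Cachera, T. Jensen, A. Jobin and F. Kirchner, *Inference of polynomial invariants for imperative programs: a farewell to Gröbner bases*, Sci. Comput. Program. 93 (2014).
7. D. Figueira, S. Figueira, S. Schmitz and P. Schnoebelen, *Ackermannian and primitive-recursive bounds with Dickson's lemma*, LICS 2011.
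8. M. Green, *Restrictions of linear series to hyperplanes, and some results of Macaulay and Gotzmann*, in Algebraic Curves and Projective Geometry, Lecture Notes in Math. 1389, Springer, 1989.
9. R. Hartshorne, *Connectedness of the Hilbert scheme*, Publ. Math. IHÉS 29 (1966).
10. P. Keevash, *Shadows and intersections: stability and new proofs*, Adv. Math. 218 (2008); arXiv:0806.2023.
11. O. León Sánchez and A. Ovchinnikov, *On bounds for the effective differential Nullstellensatz*, J. Algebra 449 (2016); arXiv:1508.07508.
12. Y. Li, N. Zhan, M. Chen, H. Lu, G. Wu and J.-P. Katoen, *On termination of polynomial programs with equality conditions*, arXiv:1510.05201, revised version.
13. J. Liu, M. Xu, N. Zhan and H. Zhao, *Discovering non-terminating inputs for multi-path polynomial programs*, J. Syst. Sci. Complex. 27 (2014).
14. F. S. Macaulay, *Some properties of enumeration in the theory of modular systems*, Proc. London Math. Soc. 26 (1927).
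15. G. Moreno Socías, *Length of polynomial ascending chains and primitive recursiveness*, Math. Scand. 71 (1992).
16. M. Müller-Olm and H. Seidl, *Polynomial constants are decidable*, SAS 2002.
17. D. Novikov and S. Yakovenko, *Trajectories of polynomial vector fields and ascending chains of polynomial ideals*, Ann. Inst. Fourier 49 (1999), 563–609.
18. G. Pastuszak, *Ascending chains of ideals in the polynomial ring*, Turkish J. Math. 44 (2020), 2402–2414; arXiv:1605.06263.
19. A. Seidenberg, *On the length of a Hilbert ascending chain*, Proc. Amer. Math. Soc. 29 (1971), 443–450.
20. A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, University of California Press, 1951.
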